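# Sub-Exponential Size IP Formulations of Knapsack May Require Coefficients of Size $n^{(1/2-o(1))n}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hojny proved that some knapsack sets with $n$ items need $2^{\Omega(n)}$ inequalities or coefficients of size $2^{\Omega(n)}$ in every integer formulation without additional variables. We raise each of the two bounds to its optimal exponent. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, some knapsack sets need $2^{\delta n}$ inequalities or coefficients larger than $n^{(1/2-\varepsilon)n}$, and others need $2^{(1-\varepsilon)n}$ inequalities or coefficients larger than $n^{\delta n}$. This determines exactly which coefficient bounds allow formulations of size $2^{o(n)}$ for all knapsack sets, and which force size $2^{(1-o(1))n}$ in the worst case. We also show that polynomially bounded coefficients may force $2^{n-O(\log^2 n)}$ inequalities.

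## 1 Introduction

A *knapsack set* is a set $X=\{x\in\{0,1\}^n:\langle a,x\rangle\le\beta\}$ with positive integer weights $a_1,\dots,a_n$ and a positive integer capacity $\beta$. A system $Cx\le b$ with integral data is an *integer formulation* of $X$ if its set of solutions in $\mathbb Z^n$ is $X$. It is a *binary formulation* if its set of solutions in $\{0,1\}^n$ is $X$. Its *size* is the number of rows, and its *coefficients* are the entries of $C$. Every integer formulation is a binary formulation, and adding the $2n$ box constraints to a binary formulation gives an integer one. We therefore work with binary formulations, and our lower bounds hold for both kinds.

For $X\subseteq\{0,1\}^n$ and $W\ge1$, let $m(X,W)$ be the least size of a binary formulation of $X$ with coefficients in $[-W,W]$. Let $m(n,W)$ be the maximum of $m(X,W)$ over all knapsack sets with $n$ items. We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2.

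Two formulations are always available. Cutting off the infeasible points one at a time takes at most $2^n$ inequalities with coefficients $\pm1$. Alternatively, a single inequality with coefficients of size $n^{(1/2+o(1))n}$ suffices [11]. Håstad [4] and Alon and Vũ [2] proved that a single inequality may need coefficients this large. Their bounds do not address larger systems: with $2^{\delta n}$ rows, one can select any $\delta n$ variables and treat each of their assignments separately.

Hojny [5] showed that size and coefficients cannot both be kept small. He constructed $2^{\Omega(n)}$ knapsack sets for which every formulation has $2^{\Omega(n)}$ inequalities or a coefficient of size $2^{\Omega(n)}$. To our knowledge, this is the strongest result of its type so far. Related lower bounds concern the coefficients of strong formulations [6] and the size of formulations of other binary sets with unrestricted coefficients [7, 8]. By contrast, polynomially many inequalities with polynomial coefficients suffice if they are combined by a majority vote instead of a conjunction [3].

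Hojny's sets have weights $2^{O(n)}$ and at most $n2^{n/2}$ minimal covers, so they stay far from both of the general upper bounds. Our main result shows that each of these bounds can be approached.

**Theorem 1.** *For every $\varepsilon\in(0,\frac12)$ there is $\delta>0$ such that the following holds for all sufficiently large $n$.*

*(a) There are at least $2^{\delta n^2}$ knapsack sets $X\subseteq\{0,1\}^n$ such that every binary formulation of $X$ has at least $2^{\delta n}$ inequalities or a coefficient of absolute value greater than $n^{(1/2-\varepsilon)n}$.*

*(b) There are at least $2^{\delta n^2}$ knapsack sets $X\subseteq\{0,1\}^n$ such that every binary formulation of $X$ has at least $2^{(1-\varepsilon)n}$ inequalities or a coefficient of absolute value greater than $n^{\delta n}$.*

The two parts use different families, and each part implies the main theorem of [5]. The number of sets is optimal up to the constant $\delta$, as there are only $2^{O(n^2)}$ knapsack sets [11]. Together with an elementary upper bound, Theorem 1 locates both ends of the trade-off.

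**Corollary 2.** *Let $W_n\ge1$ be any sequence. Then*

*(a) $m(n,W_n)=2^{o(n)}$ if and only if $\liminf_{n\to\infty}\frac{\log W_n}{n\log n}\ge\frac12$;*

*(b) $m(n,W_n)=2^{(1-o(1))n}$ if and only if $\log W_n=o(n\log n)$.*

Thus, in the worst case, passing from one inequality to $2^{o(n)}$ inequalities saves only a vanishing fraction of the digits of the largest coefficient.

The question that motivated [5] concerns polynomially bounded coefficients. In this range, a separate argument gives an explicit error term.

**Theorem 3.** *For all $n\ge1$ and $W\ge1$, we have $m(n,W)\ge 2^n/(2n)^{4\lceil\log W\rceil+8}$. In particular, $m(n,W)\ge2^{n-O(\log^2n)}$ if $W$ is polynomial in $n$.*

Section 2 proves Theorem 1 and Corollary 2, and Section 3 proves Theorem 3.

## 2 Small Formulations of Knapsack May Require Superexponential Coefficients

It is convenient to allow weights of both signs at first. A *threshold set* is a set $\{x\in\{0,1\}^n:\langle a,x\rangle<\beta\}$ with $a\in\mathbb Q^n$ and $\beta\in\mathbb Q$.

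**The strategy** We derive Theorem 1 from the following version for threshold sets.

**Theorem 4.** *For every $\varepsilon\in(0,\frac12)$ there are $\delta>0$ and a positive integer $M$ such that, for all sufficiently large multiples $n$ of $M$, there are threshold sets $Y,Y'\subseteq\{0,1\}^n$ with*
$$m\bigl(Y,n^{(1/2-\varepsilon)n}\bigr)\ge2^{\delta n}\qquad\text{and}\qquad m\bigl(Y',n^{\delta n}\bigr)\ge2^{(1-\varepsilon)n}.$$

A *block system* consists of a vector $a\in\mathbb Q^n$, a partition of the items $[n]$ into blocks $P_1,\dots,P_k$, and non-empty sets $Z_j\subseteq\{0,1\}^{P_j}$ of *patterns*. All patterns in $Z_j$ must have the same weight with respect to $a$. The points of $Z=Z_1\times\dots\times Z_k$ then have a common weight $\beta$. The threshold set of the system is
$$Y=\{x\in\{0,1\}^n:\langle a,x\rangle<\beta\},$$
so every formulation of $Y$ has to cut off all of $Z$.

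We will construct two block systems, define *rich pairs* of points in $Z$, and establish two properties.

(P1) A subset of $Z$ without a rich pair contains only an exponentially small fraction of $Z$.

(P2) An integral inequality that is valid for $Y$ and cuts off both points of a rich pair has a superexponential coefficient.

Arguing with pairs of infeasible points is in the spirit of the hiding sets of Kaibel and Weltge [8]. Blocks with two patterns of equal weight appear in [5]. The growth in (P2) comes from the ill-conditioned matrices of Alon and Vũ [2], which build on [4]. To keep this growth when many variables are fixed, we encode the weights by an erasure code. We adapt expander codes [14], peeling [10], and distance amplification [1] so that erased weights can be recovered with multipliers $0,\pm1$.

**The construction** We first define a set of numbers that both systems will encode. Let $d$ be a large integer, and put
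$$p=\Bigl\lceil \frac d{\log d}\Bigr\rceil,\qquad h=\lceil\log(6p^2)\rceil,\qquad t=\Bigl\lfloor\frac{d-h-2}{p}\Bigr\rfloor .$$
Alon and Vũ [2] proved that there are invertible matrices $B\in\{0,1\}^{p\times p}$ for which the largest absolute value $\chi$ of an entry of $B^{-1}$ is $p^{(1/2+o(1))p}$. After permuting rows and columns, we may assume $|(B^{-1})_{11}|=\chi$. Since $tp=(1-o(1))d$ and $\log p=(1-o(1))\log d$,
$$(\chi/2)^t=d^{(1/2+o(1))d}.\tag{1}$$
Let $e_1$ be the first unit vector. Starting from $\omega_0=2^h$, define
$$v^i=\omega_{i-1}B^{-1}e_1\in\mathbb Q^p,\qquad \omega_i=v^i_1\qquad(i\in[t]).$$
Let $w\in\mathbb Q^d$ be the vector $(\frac1{12},1,2,4,\dots,2^h,v^1,\dots,v^t)$, padded with zeros. The set of *targets* is
$$\mathcal T=\Bigl\{\sum_{i\in S}w_i: S\subseteq[d],\ |S|\le p\Bigr\}.$$

The first system uses a standard kind of expander. For a set $S$ of nodes, let $\Gamma(S)$ be its set of neighbors.

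**Lemma 5.** *For every integer $\Delta\ge2$ there is $\rho=\rho(\Delta)\in(0,1)$ with the following property. For every $k$, there is a $\Delta$-regular bipartite multigraph with $k$ nodes on each side in which every set $S$ of at most $\rho k$ left nodes satisfies $|\Gamma(S)|\ge(\Delta-\frac32)|S|$.*

*Proof.* Give every node $\Delta$ half-edges and match the two sides uniformly at random. Let $\rho\le1/(2\Delta)$, fix $S$ with $|S|=s\in[1,\rho k]$, and expose its $\Delta s$ edges in turn. Each ends in a previously reached node with conditional probability at most $\Delta^2s/(\Delta k-\Delta s)\le2\Delta s/k\le1$. The set $S$ fails only if this happens more than $3s/2$ times. Hence some set of size $s$ fails with probability at most
$$\Bigl(\frac{ek}{s}\Bigr)^s2^{\Delta s}\Bigl(\frac{2\Delta s}{k}\Bigr)^{3s/2}\le\bigl(e\,2^\Delta(2\Delta)^{3/2}\sqrt\rho\,\bigr)^s .$$
For small $\rho$ this is at most $4^{-s}$, and $\sum_{s\ge1}4^{-s}<1$. $\square$

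*The first system* has an integer parameter $K\ge3$. It has $k$ blocks of $K$ items each, so $n=Kk$, and we set $d=(K-2)k$. Identify the blocks with the left nodes of the graph from Lemma 5 for $\Delta=7K$. Distribute the edges of each block among its items, seven per item. For a right node $\nu$, let $q^\nu\in\mathbb Z^n$ record how many edges of each item end in $\nu$.

The solution space of the equations
$$\langle a,q^\nu\rangle=0\ \text{ for all right nodes }\nu,\qquad \sum_{i\in P_j}a_i=0\ \text{ for all }j\in[k]\tag{2}$$
has dimension at least $n-2k=d$. It therefore projects surjectively onto some $d$ coordinates. Choose a rational solution $a$ that equals $w$ on these coordinates. Every target then has the form $\langle a,u\rangle$ for some $u\in\{0,1\}^n$ with at most $p$ ones. Let $Z_j$ consist of the all-zeros and the all-ones pattern. Both have weight $0$ by (2).

*The second system* has parameters $\alpha\in(0,1)$ and an even positive integer $K$. Given $d$, let $N=3d$, and let $\bar a\in\mathbb Q^N$ be the weight vector of the first system with $d$ blocks of three items. Put $\sigma=\rho(21)/30$, and fix a positive integer $s$ with $4(1-\sigma)^{s\alpha/2}<1$. Choose a map $\pi\colon[N]\times[s]\to[N]$ such that
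$$|\pi(J\times[s])|\ge(1-\sigma)N\qquad\text{for all }J\subseteq[N]\text{ with }|J|\ge\alpha N/2.\tag{3}$$
Such a map exists: by a union bound over $J$ and the missed set, a random map violates (3) with probability at most $4^N(1-\sigma)^{s\alpha N/2}<1$.

Fix an integer $L>4/\alpha$ and let $T=sL\cdot L!$. The blocks are indexed by the triples $(i,y,\tau)\in[N]\times[L]^s\times[T]$. The block $(i,y,\tau)$ has $K$ items, each of weight
$$\lambda_{i,y,\tau}=\frac1{L!}\sum_{\ell=1}^s y_\ell\,\bar a_{\pi(i,\ell)} .$$
Its patterns are all binary vectors with exactly $K/2$ ones. There are $k=Qd$ blocks and $n=KQd$ items, where $Q=3L^sT$ depends only on $\alpha$.

In both systems, the parameters stay fixed while $d$ tends to infinity. In particular, $p=o(k)$.

**Existence of rich pairs** The following definition applies to both systems.

**Definition 6.** Let $x,x'\in Z$. A *move* for this pair is a vector $z\in\{0,\pm1\}^n$ that has at most one non-zero entry in each block and satisfies $z_i=0$ whenever $x_i=x'_i$. Its *weight* is $\langle a,z\rangle$, and it *uses* the blocks in which it is non-zero. Two moves are *disjoint* if they use no common block.

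The pair $x,x'$ is *rich* if there are sets of moves $\emptyset=\mathcal M_0\subseteq\mathcal M_1\subseteq\dots\subseteq\mathcal M_{14}$ with the following property. For every $\ell\in[14]$, every target $\omega$, and every choice of at most 14 moves from $\mathcal M_{\ell-1}$, there is a move in $\mathcal M_\ell$ of weight $\omega$ that is disjoint from the chosen moves.

Note that every signed sum of pairwise disjoint moves is again a move. The precise form of (P1) is as follows.

**Proposition 7.** *Let $d$ be sufficiently large, and let $A\subseteq Z$ contain no rich pair.*

*(a) In the first system, $|A|\le2^{-\delta n}|Z|$ for some $\delta>0$ depending only on $K$.*

*(b) In the second system, $|A|\le2^{-(1-\varepsilon')n}|Z|$, where $\varepsilon'=15\alpha+\log(2K+2)/K$.*

The proof uses two lemmata, one for each system. Both show that targets can be represented while avoiding prescribed blocks.

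**Lemma 8.** *In the first system, let $D$ be a set of at most $\rho(\Delta)k/5$ blocks, and let $u\in\{0,1\}^n$ vanish outside these blocks. Then there is $z\in\{0,\pm1\}^n$ with $\langle a,z\rangle=\langle a,u\rangle$ that vanishes on the blocks of $D$, has at most one non-zero entry per block, and has at most $4\Delta^2|D|$ non-zero entries.*

*Proof.* We may assume $D\ne\emptyset$. Start with $S=D$. While some block outside $S$ has at least two edges into $\Gamma(S)$, add it to $S$. After $r$ additions,
$$|\Gamma(S)|\le\Delta|D|+(\Delta-2)r .$$
For $r=3|D|+1$, the right-hand side is less than $(\Delta-\frac32)|S|$, although $|S|\le5|D|\le\rho k$. This contradicts Lemma 5. So the process stops with $|S|\le4|D|$, and then every block outside $S$ has at most one edge into $\Gamma(S)$.

We claim that for each $S'\subseteq S$ there are values $\varphi_\nu\in\{0,\pm1\}$, zero outside $\Gamma(S')$, such that $\sum_\nu\varphi_\nu q^\nu$ agrees with $u$ on the blocks of $S'$. We use induction on $|S'|$, the empty set being trivial.

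Call an edge leaving $S'$ *private* if no other edge leaving $S'$ has the same right end. The number of private edges is at least
$$2|\Gamma(S')|-\Delta|S'|\ge(\Delta-3)|S'|.$$
Hence some block $P\in S'$ has at most three edges that are not private. Take the values $\varphi$ for $S'\setminus\{P\}$. They vanish at the ends of the private edges of $P$, so $|u_i-\sum_\nu\varphi_\nu q^\nu_i|\le4$ for every $i\in P$. Each item $i\in P$ has at least four private edges. Assigning suitable values in $\{0,\pm1\}$ to their ends removes the discrepancy at $i$ and affects no other item in the blocks of $S'$. This proves the claim.

Apply the claim to $S$ and set $z=u-\sum_\nu\varphi_\nu q^\nu$. By (2), $\langle a,z\rangle=\langle a,u\rangle$. The vector $z$ vanishes on the blocks of $S$. On any other block, $u$ vanishes and at most one edge leads into $\Gamma(S)$. So $z$ has at most one non-zero entry there, and this entry is $\pm1$. The number of non-zero entries is at most $\Delta|\Gamma(S)|\le4\Delta^2|D|$. $\square$

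**Lemma 9.** *In the second system, let $d$ be sufficiently large and let $F$ be a set of at least $\alpha k$ triples. Then every target is a combination of the numbers $(\lambda_j)_{j\in F}$ with multipliers in $\{0,\pm1\}$.*

*Proof.* Let $J$ be the set of those $i\in[N]$ for which $F$ contains at least an $\alpha/2$ fraction of the triples with first entry $i$. By averaging, $|J|\ge\alpha N/2$.

Fix $i\in J$. Call $y\in[L]^s$ *heavy* if $(i,y,\tau)\in F$ for at least $\alpha T/4$ values of $\tau$. By averaging again, at least $\alpha L^s/4>L^{s-1}$ points are heavy. For each $\ell\in[s]$, there are therefore two heavy points $y,y'$ that differ only in coordinate $\ell$, say with $y'_\ell-y_\ell=r\in[L-1]$. Take $L!/r$ triples $(i,y',\tau)\in F$ with multiplier $1$ and $L!/r$ triples $(i,y,\tau)\in F$ with multiplier $-1$. The resulting combination equals $\bar a_{\pi(i,\ell)}$. Since $\alpha T/4\ge s\cdot L!$, we can do this for all $\ell\in[s]$ without using a triple twice.

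Let $I=\pi(J\times[s])$. We have represented all $\bar a_j$, $j\in I$, on pairwise disjoint subsets of $F$. It remains to write a given target as a combination of $(\bar a_j)_{j\in I}$ with multipliers in $\{0,\pm1\}$.

The target equals $\langle\bar a,u\rangle$ for a binary vector $u$ with at most $p$ ones. In the first system defining $\bar a$, let $D$ consist of the blocks that meet $[N]\setminus I$ or the support of $u$. By (3), $|D|\le\sigma N+p\le\rho(21)d/5$ for large $d$. Lemma 8 now provides the combination. $\square$

*Proof of Proposition 7.* (a) Let $\Lambda=64\Delta^2$ and $\eta=\rho(\Delta)\Lambda^{-14}$, and let $d$ be so large that $p\le\eta k$. We show that $x,x'\in Z$ form a rich pair if they agree on at most $\eta k$ blocks. For $\ell\in[14]$, let $\mathcal M_\ell$ contain the moves with at most $\Lambda^\ell\eta k$ non-zero entries.

Consider a target $\langle a,u\rangle$, where $u$ is binary with at most $p$ ones, and at most 14 moves from $\mathcal M_{\ell-1}$. Let $D$ consist of the blocks used by these moves, the blocks meeting the support of $u$, and the blocks on which $x$ and $x'$ agree. Then
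$$|D|\le16\Lambda^{\ell-1}\eta k\le\rho(\Delta)k/5.$$
Outside the blocks of $D$, the points $x$ and $x'$ differ in every coordinate. Hence the vector from Lemma 8 is a move. It has the required weight, is disjoint from the given moves, and has at most $4\Delta^2|D|\le\Lambda^\ell\eta k$ non-zero entries. So the pair is rich.

Identify $Z$ with $\{0,1\}^k$ and put $r=\lceil(1-\eta)k/2\rceil$. Any two points of $A$ have Hamming distance at most $2r$, and $r\le(\frac12-\frac\eta3)k$ for large $k$. Kleitman's theorem [9] states that a subset of $\{0,1\}^k$ of diameter at most $2r<k$ has at most $\sum_{i\le r}\binom ki$ elements. By Hoeffding's inequality, this sum is at most $2^k\exp(-2\eta^2k/9)$. As $k=n/K$, part (a) follows.

(b) Suppose $x,x'\in Z$ differ on at least $15\alpha k$ blocks. For large $k$, we can choose disjoint sets $F_1,\dots,F_{14}$, each consisting of $\lceil\alpha k\rceil$ such blocks. Let $\mathcal M_\ell$ contain the moves that use only blocks of $F_1\cup\dots\cup F_\ell$. Each block of $F_\ell$ contains an item at which $x$ and $x'$ differ. By Lemma 9, every target is therefore the weight of a move that uses only blocks of $F_\ell$. Such a move is disjoint from all moves in $\mathcal M_{\ell-1}$, so the pair is rich.

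Consequently, all points of $A$ differ from any fixed point of $A$ on fewer than $15\alpha k$ blocks. This gives $|A|\le2^k2^{15\alpha n}$. Part (b) follows because $|Z|=\binom K{K/2}^k\ge2^n(K+1)^{-k}$. $\square$

**A lower bound on the size of coefficients** We turn to (P2). For the next three statements, consider either system with $d$ sufficiently large. Fix a rich pair $x,x'\in Z$ and an inequality with left-hand side $c\in\mathbb Z^n$ and right-hand side $\gamma\in\mathbb Z$ that is valid for $Y$ and cuts off both $x$ and $x'$. Define
$$g_j=\Bigl|\sum_{i\in P_j}c_i(x_i-x'_i)\Bigr|,\qquad G=\sum_{j=1}^kg_j .$$
For a move $z$, let $g(z)$ be the sum of $g_j$ over the blocks used by $z$.

**Lemma 10.** *Every move $z$ of positive weight satisfies $\langle c,z\rangle\ge1+G/2-g(z)$. In particular, $\langle c,z\rangle\ge-G/2$.*

*Proof.* We build a point $y\in Z$ by taking, in each block, the pattern of $x$ or that of $x'$. If the block contains an item $i$ with $z_i\ne0$, then $x_i\ne x'_i$, and we take the pattern for which $y_i-z_i\in\{0,1\}$. In every other block, we take a pattern with the larger $c$-value. Then
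$$\langle c,y\rangle\ge\tfrac12\langle c,x+x'\rangle+\tfrac12\bigl(G-g(z)\bigr)-\tfrac12g(z)\ge\gamma+1+\tfrac12G-g(z).$$
The point $y-z$ is binary and has weight less than $\beta$. Hence $\langle c,y-z\rangle\le\gamma$, and the assertion follows. $\square$

The error terms $g_j$ may be large. However, disjoint moves share the total error $G$, while each of them gains $G/2$ in Lemma 10. This lets us extract an almost additive function from $c$.

**Lemma 11.** *There is a function $\psi\colon\mathcal T\to\mathbb R$ with $|\psi|\le n\|c\|_\infty$ and $\psi(1)\ge4$ such that*
$$|\psi(\omega+\omega')-\psi(\omega)-\psi(\omega')|\le3\qquad\text{whenever }\omega,\omega',\omega+\omega'\in\mathcal T.\tag{4}$$

*Proof.* By richness, there are pairwise disjoint moves $r^1,\dots,r^{11}\in\mathcal M_{11}$, each of weight $\frac1{12}$. Let $r$ be their sum, and put $\theta=\frac29\langle c,r\rangle$. Summing Lemma 10 over the eleven moves gives $\langle c,r\rangle\ge11+\frac92G$, so $\theta\ge G+1$. After relabeling, we may assume $\langle c,r^1\rangle\le\frac1{11}\langle c,r\rangle\le\theta/2$.

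Call a move *free* if it is disjoint from $r^1,\dots,r^{11}$. If $z$ is a free move of weight $0$, then $r^1\pm z$ are moves of positive weight. Lemma 10 yields
$$|\langle c,z\rangle|\le\langle c,r^1\rangle+G/2\le\theta.\tag{5}$$

For every target $\omega$, choose a free move $z(\omega)\in\mathcal M_{12}$ of weight $\omega$, and define $\psi(\omega)=\langle c,z(\omega)\rangle/\theta$. Then $|\psi|\le n\|c\|_\infty$ because $\theta\ge1$. The move $z(1)-r$ has weight $\frac1{12}$, so
$$\langle c,z(1)\rangle\ge\langle c,r\rangle-G/2\ge\tfrac92\theta-\tfrac12\theta=4\theta .$$

To prove (4), choose a free move $z\in\mathcal M_{13}$ of weight $\omega$ that is disjoint from $z(\omega)$ and $z(\omega+\omega')$. Then choose a free move $z'\in\mathcal M_{14}$ of weight $\omega'$ that is disjoint from $z(\omega')$, $z(\omega+\omega')$, and $z$. The three vectors
$$z-z(\omega),\qquad z'-z(\omega'),\qquad z(\omega+\omega')-z-z'$$
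are free moves of weight $0$, and their sum is $z(\omega+\omega')-z(\omega)-z(\omega')$. Applying (5) to each of them gives (4). $\square$

**Proposition 12.** *We have $\|c\|_\infty\ge(\chi/2)^t/n=d^{(1/2+o(1))d}/n$.*

*Proof.* Let $\psi$ be the function from Lemma 11. By (4), $|\psi(0)|\le3$, and $\psi(2^j)\ge2\psi(2^{j-1})-3$ for $j\in[h]$. Since $\psi(1)\ge4$, induction gives $\psi(2^j)\ge2^j+3$. In particular, $\psi(\omega_0)\ge6p^2$.

Suppose that $|\psi(\omega_{i-1})|\ge6p^2$ for some $i\in[t]$, and let $f=(\psi(v^i_1),\dots,\psi(v^i_p))$. Each entry of $Bv^i=\omega_{i-1}e_1$ is a sum of at most $p$ entries of $v^i$, and all its partial sums are targets. Using (4) at most $p-1$ times per row, together with $|\psi(0)|\le3$, we obtain
$$Bf=\psi(\omega_{i-1})e_1+\xi\qquad\text{with }\|\xi\|_\infty\le3p.$$
All entries of $B^{-1}$ have absolute value at most $\chi=|(B^{-1})_{11}|$. Therefore
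$$|\psi(\omega_i)|=|f_1|\ge\chi\bigl(|\psi(\omega_{i-1})|-3p^2\bigr)\ge\frac\chi2\,|\psi(\omega_{i-1})|.$$
As $\chi\ge2$ for large $d$, we again have $|\psi(\omega_i)|\ge6p^2$. Induction yields $n\|c\|_\infty\ge|\psi(\omega_t)|\ge(\chi/2)^t$, and (1) completes the proof. $\square$

With (P1) and (P2) established, Theorem 4 follows by counting.

*Proof of Theorem 4.* For $Y$, use the first system with an integer $K>1/\varepsilon$. Then $d=(1-2/K)n$, so the bound in Proposition 12 is $n^{(1/2-1/K+o(1))n}$. For large $n$, this exceeds $W=n^{(1/2-\varepsilon)n}$. In a formulation with coefficients in $[-W,W]$, no inequality can therefore cut off a rich pair. By Proposition 7(a), each inequality cuts off at most $2^{-\delta n}|Z|$ points of $Z$. Hence at least $2^{\delta n}$ inequalities are needed.

For $Y'$, use the second system with $\alpha$ and $K$ chosen such that $15\alpha+\log(2K+2)/K\le\varepsilon$. Now $d=n/(KQ)$, so the bound in Proposition 12 exceeds $W=n^{n/(3KQ)}$ for large $n$. In the same way, Proposition 7(b) gives $m(Y',W)\ge2^{(1-\varepsilon)n}$.

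Finally, decrease $\delta$ so that it serves for both sets. Let $M$ be a common multiple of the first system's $K$ and the second system's $KQ$. $\square$

It remains to pass from one threshold set to many knapsack sets.

**Lemma 13.** *Let $Y\subseteq\{0,1\}^n$ be a threshold set with $m:=m(Y,W)\ge2$, and let $r$ be a positive integer. Then at least $(m/n)^r$ knapsack sets $X\subseteq\{0,1\}^{n+r}$ satisfy $m(X,W)\ge m$.*

*Proof.* Describe $Y$ by a rational inequality that is tight at no binary point. Perturb its weights slightly so that all $2^n$ subset sums become distinct. Then complement the variables of negative weight, which does not change $m(Y,W)$, and clear denominators. We may thus assume that $Y=\{y\in\{0,1\}^n:\langle a,y\rangle\le\beta\}$, where $a$ is positive and integral with distinct subset sums, none of which equals the integer $\beta$. Since $m\ge2$, the set $Y$ is non-empty, so $\beta>0$.

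The minimal cover inequalities form a binary formulation of $Y$ with coefficients $0$ and $1$. Every minimal cover arises from a point of $Y$ by adding one item. Hence $m\le n|Y|$.

For $y^1,\dots,y^r\in Y$, define $X$ by adding $r$ items of weights $\beta-\langle a,y^i\rangle>0$. Setting the new variables to $0$ turns any formulation of $X$ into one of $Y$, so $m(X,W)\ge m$. If the $i$-th new item is the only new item packed, then $y^i$ is the unique heaviest feasible choice of old items. Thus $X$ determines $(y^1,\dots,y^r)$, and we obtain $|Y|^r\ge(m/n)^r$ different sets. $\square$

*Proof of Theorem 1.* Apply Theorem 4 with $\varepsilon/2$ in place of $\varepsilon$, and call the resulting constants $\delta_0$ and $M$. Let $n_0$ be the largest multiple of $M$ with $n_0\le(1-\varepsilon/2)n$. Apply Lemma 13 to the two threshold sets in dimension $n_0$, with $r=n-n_0\ge\varepsilon n/2$. In each case we obtain $2^{\Omega(n^2)}$ knapsack sets in dimension $n$, where the implied constant depends on $\varepsilon$. Since
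$$\bigl(\tfrac12-\tfrac\varepsilon2\bigr)\bigl(1-\tfrac\varepsilon2\bigr)>\tfrac12-\varepsilon\qquad\text{and}\qquad\bigl(1-\tfrac\varepsilon2\bigr)^2>1-\varepsilon,$$
they satisfy (a) and (b), respectively, for a sufficiently small $\delta>0$ and all large $n$. $\square$

**An upper bound** To see that the exponents are optimal, we combine enumeration with the classical determinant bound for threshold weights [11].

**Proposition 14.** *For all integers $0\le k\le n$, we have $m\bigl(n,(k+1)^{(k+3)/2}\bigr)\le2^{n-k}$.*

*Proof.* Let $X$ be a knapsack set, write points as $(y,u)\in\{0,1\}^k\times\{0,1\}^{n-k}$, and put $H=(k+1)^{(k+1)/2}$. Fix $\bar u\in\{0,1\}^{n-k}$. Consider the polyhedron of all $(c,\gamma)\in\mathbb R^{k+1}$ such that, for every binary $y$,
$$\langle c,y\rangle-\gamma\le0\ \text{ if }(y,\bar u)\in X,\qquad\langle c,y\rangle-\gamma\ge1\ \text{ otherwise}.$$
It is non-empty and its constraint matrix has full column rank, so it has a vertex. Multiply this vertex by the absolute determinant of a defining subsystem. By Cramer's rule and Hadamard's inequality, we obtain an integral point $(c,\gamma)$ of the polyhedron with entries in $[-H,H]$. Now consider
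$$\langle c,y\rangle\le\gamma+(k+1)H\Bigl(\sum_{i:\bar u_i=0}u_i+\sum_{i:\bar u_i=1}(1-u_i)\Bigr).$$
This inequality describes $X$ when $u=\bar u$, and it holds at all other binary points. One such inequality for each $\bar u$ gives the formulation. $\square$

*Proof of Corollary 2.* (a) Suppose the limit inferior is at least $\frac12$. For every fixed $\eta\in(0,1)$, Proposition 14 with $k=\lceil(1-\eta)n\rceil$ gives $m(n,W_n)\le2^{\eta n}$ for large $n$. If it is less than $\frac12$, Theorem 1(a) gives $m(n,W_n)\ge2^{\delta n}$ for some $\delta>0$ and infinitely many $n$.

(b) If $\log W_n=o(n\log n)$, combine Theorem 1(b), for every $\varepsilon$, with $m(n,W_n)\le2^n$. Otherwise, $W_n\ge n^{\eta n}$ for some $\eta\in(0,1)$ and infinitely many $n$. For large such $n$, Proposition 14 with $k=\lceil\eta n\rceil$ gives $m(n,W_n)\le2^{(1-\eta)n}$. $\square$

## 3 Polynomial Coefficients May Require Nearly $2^n$ Inequalities

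To prove Theorem 3, we again use a large set of infeasible points of equal weight. Shattered sets of coordinates take the place of rich pairs. Put $r=2\lceil\log W\rceil+4$. Then $2^{r/2}\ge4W$ and $2^{r/2}\ge r$, so
$$2^r>rW+1.\tag{6}$$
The bound to be proved is $2^n/(2n)^{2r}$. We may assume that it exceeds $1$, since $m(n,W)\ge1$.

**The construction** Choose $a_1,\dots,a_n$ in turn. Let $a_i$ be the least positive integer that is not a signed sum of at most $r-1$ distinct earlier weights. There are at most $(2n)^{r-1}$ such sums, including $0$, so $a_i\le(2n)^{r-1}$. By construction,
$$\langle a,z\rangle\ne0\quad\text{for all }z\in\{0,\pm1\}^n\text{ with between }1\text{ and }r\text{ non-zero entries}.\tag{7}$$

The subset sums of $a$ take at most $(2n)^r$ values. Hence there is an integer $\beta$ for which $Z=\{x\in\{0,1\}^n:\langle a,x\rangle=\beta+1\}$ has at least $2^n/(2n)^r>1$ elements. The weights are distinct, so the sums $0$ and $1$ occur at most once each. Thus $\beta\ge1$. Let $X$ be the knapsack set with weights $a$ and capacity $\beta$.

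**A lower bound on the number of inequalities** We use the Sauer–Shelah lemma [12, 13]: if $A\subseteq\{0,1\}^n$ has more than $\sum_{i<r}\binom ni$ elements, then there is a set $F$ of $r$ coordinates such that $A$ projects onto all of $\{0,1\}^F$.

**Proposition 15.** *A valid inequality $\langle c,x\rangle\le\gamma$ for $X$ with $c\in\mathbb Z^n$ and $\|c\|_\infty\le W$ cuts off at most $(2n)^r$ points of $Z$.*

*Proof.* Let $A\subseteq Z$ be the set of points that are cut off, and suppose $|A|>(2n)^r$. The Sauer–Shelah lemma then provides a set $F$ as above. Let $z\in\{0,\pm1\}^n$ be non-zero and supported in $F$. By (7), we may assume $\langle a,z\rangle>0$ after changing the sign of $z$.

Some $x\in A$ has $x_i=1$ wherever $z_i=1$ and $x_i=0$ wherever $z_i=-1$. Then $x-z\in X$, so $\langle c,x-z\rangle\le\gamma<\langle c,x\rangle$. In particular, $\langle c,z\rangle\ne0$. It follows that the $2^r$ subset sums of $(c_i)_{i\in F}$ are distinct. They are integers in an interval of length at most $rW$, which contradicts (6). $\square$

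*Proof of Theorem 3.* Every binary formulation of $X$ cuts off all points of $Z$. By Proposition 15, $m(X,W)\ge|Z|/(2n)^r\ge2^n/(2n)^{2r}$. $\square$

For fixed $\kappa\in(0,1)$, Theorem 1(b) and Proposition 14 show that the least $W$ with $m(n,W)\le2^{\kappa n}$ is $n^{\Theta(n)}$. By Theorem 1(a), the constant in the exponent approaches $\frac12$ as $\kappa\to0$. We have not determined this constant for any fixed $\kappa\in(0,1)$. It is positive and at most $(1-\kappa)/2$, and its exact value remains open.
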